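# The time complexity of functionality testing and state merging for node selecting tree transducers

Claude

*Autonomous unpublished manuscript*

**Abstract** Carme, Gilleron, Lemay, and Niehren (2007) learn node selection queries by merging states of a tree automaton as long as it stays functional. They bound the functionality test by cubic time, and their learner tRPNI by $O(N^5)$ on samples of size $N$. A closer count gives quadratic time and $O(N^4)$. We prove matching lower bounds, the first of which needs no complexity assumption.

Every deterministic algorithm for functionality or cut-functionality takes time $n^2/\log^{O(1)}n$ on automata of size $n$, on a random access machine with logarithmic word size. The same proof gives $n^k/\log^{O(1)}n$ for the intersection of $k$ deterministic tree automata, for each fixed $k\ge2$.

When subtrees are ordered by size or by height, the output of tRPNI cannot be computed in time $O(N^{4-\varepsilon})$, unless satisfiability of arbitrary Boolean circuits can be decided exponentially faster than by exhaustive search. All lower bounds hold for unranked trees with a single tag.

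**Keywords** Grammatical inference · Tree automata · Monadic queries · State merging · Time lower bounds

## 1. Running time in interactive wrapper induction

In interactive wrapper induction, a user marks some nodes of a Web page and waits for the system to propose a query. The learner runs again after every correction, so its running time matters.

Carme et al. (2007) represent queries by *node selecting tree transducers* (NSTTs). These are tree automata that read trees annotated by Booleans and are *functional*: they accept at most one annotation of each tree. Functionality takes the place of negative examples. Suppose that a user selects the second of two identical cells in a table row. Merging the states of the two cells would make the automaton accept four annotations of that row, so this merge must be refused. The learner tRPNI tries all merges and keeps those that preserve functionality. Its variant for pruned trees tests *cut-functionality* instead.

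We ask how fast these two tasks can be carried out.

*Testing*: Functionality and cut-functionality have deterministic time complexity $n^2$, up to polylogarithmic factors. The lower bound is unconditional and holds on random access machines (RAMs), the model in which the upper bound is obtained.

*Merging*: tRPNI can be run in time $O(N^4)$. With subtrees ordered by size or height, any method that computes its output with a smaller exponent gives an exponential speedup for circuit satisfiability. Without any assumption, deterministic methods need time $N^2/\log^{O(1)}N$.

Two kinds of lower bounds were known for related problems. The first kind is conditional. Drabik et al. (2025) show that unambiguity of word automata needs time $n^{2-o(1)}$ under the Orthogonal Vectors or $k$-Cycle hypothesis. Their proof passes through the intersection of two deterministic automata, so it also applies to functionality.

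The second kind comes from the time hierarchy, following Adachi, Iwata, and Kasai (1984). Building on Veanes (1997), Swernofsky and Wehar (2015) show that intersecting $k$ tree automata needs time $n^{ck}$ for some $c>0$. We obtain the exponent $k$, already for $k=2$. For Turing machines, near-quadratic bounds have recently been proved for the intersection of an unbounded number of word automata (Wehar, 2025) and for pushdown reachability (Balasubramanian & Majumdar, 2026).

Our proofs use several earlier ideas. Distributing a configuration over several automata is standard in the work on intersection problems. The simulation of a RAM by a circuit with cycles, through single-use memory and online routing, is due to Heath, Kolesnikov, and Ostrovsky (2023) and Heath (2023). We give a version whose wiring factors into $k$ parts, one for each automaton. The sample for tRPNI refines the characteristic samples of Oncina and García (1993). Making each failed attempt pay for a separate computation resembles the lower bound for failed literals by Järvisalo and Korhonen (2014).

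Section 2 fixes the definitions. Section 3 treats functionality, and Section 4 treats tRPNI. The simulation on which both rely is proved in the appendix (Section A).

## 2. Node selecting tree transducers and state merging

### 2.1. Trees and automata

We use bottom-up automata on binary trees. The size $|A|$ of an automaton counts its states and rules. It is *deterministic* if no two rules have the same left-hand side.

An *annotated tree* carries a Boolean at each node. A *pruned tree* has some subtrees replaced by a special leaf $T$. Two pruned trees are *compatible* if they are prunings of a common tree.

*Definition 1.* An automaton on annotated trees is *functional*, or an NSTT, if it accepts at most one annotation of each tree. An automaton on pruned annotated trees is *cut-functional* if any two accepted trees with compatible underlying trees have equal Booleans at all nodes that are unpruned in both.

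The two notions coincide when $T$ does not occur.

Our upper bounds hold for every signature. Our lower bounds use one leaf label $z$ and one binary label $@$, and only leaves are selected. We write $t\cdot t'$ for $@(t,t')$, associating to the left, and $z_0,z_1$ for the two annotated leaves. These trees are exactly the Curried encodings of unranked trees with the single tag $z$. The automata correspond rule by rule to stepwise automata on unranked trees (Carme et al., 2007, Section 3.2).

*Definition 2.* A *rule base* $B$ consists of a finite set of states, a deterministic set of rules $p_1\cdot p_2\to p$, one final state, and a nonempty set of *entry states*. For an entry state $i$, the automaton $B[i]$ is obtained by adding the rule $z\to i$.

### 2.2. The learner tRPNI

A *sample* $S$ is a finite set of annotated trees with distinct underlying trees. Its size $N$ is its total number of nodes. Let $\mathrm{sub}(S)$ be the set of its annotated subtrees.

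A *congruence* is an equivalence $\approx$ on $\mathrm{sub}(S)$ that relates any two members with the same annotated root label and equivalent children. The quotient $S/{\approx}$ is the deterministic automaton whose states are the classes and whose rules are read off the subtrees. A class is final if it contains a member of $S$.

The learner lists $\mathrm{sub}(S)$ as $u_0,u_1,\ldots$ and starts with equality. For increasing $r$, and for $s=0,\ldots,r-1$, it computes the least congruence containing the current one and $(u_r,u_s)$. It accepts this merge if the quotient is functional. At the end it returns the current quotient.

*Definition 3.* A *tRPNI output* for $S$ is the automaton returned when $\mathrm{sub}(S)$ is sorted by size or by height, with ties broken in any way.

Suppose that a deterministic automaton $A$ accepts all of $S$, and write $A(u)$ for the state to which it evaluates $u$. The relation $A(u)=A(v)$ is a congruence. Mapping classes to states of $A$ shows that

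$$\text{if } u\approx v \text{ always implies } A(u)=A(v), \text{ then } L(S/{\approx})\subseteq L(A). \tag{1}$$

### 2.3. The machine model

A RAM has a finite program and registers that hold natural numbers, initially zero except for the input. Its instructions are constants, addition, truncated subtraction, multiplication, integer division, bitwise operations, indirect reads and writes, conditional jumps, and halting. Each costs one step.

An *algorithm* for our problems is a deterministic program whose numbers, including addresses, are bounded by a polynomial in the input size. This is the usual word RAM with logarithmic word size. Automata are given as lists of rules. We identify a program $M$ with a binary code of length $|M|$.

## 3. Testing functionality takes quadratic time

### 3.1. The upper bound

The saturation procedure of Carme et al. becomes quadratic when it is written with Horn clauses. We claim no novelty for this observation.

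**Proposition 1.** *Functionality and cut-functionality can be tested in time $O(|A|^2)$.*

**Proof:** First remove the states that no tree reaches. Introduce variables $\mathrm{comp}(p,p')$ and $\mathrm{inc}(p,p')$, and assert $\mathrm{comp}(p,p')$ whenever $T\to p$ or $T\to p'$ is a rule.

Consider two rules $(a,b)(p_1,\ldots,p_r)\to p$ and $(a,b')(p'_1,\ldots,p'_r)\to p'$ with the same label $a$, where $r\in\{0,2\}$. Put $\Phi=\bigwedge_s\mathrm{comp}(p_s,p'_s)$ and add the clauses

- $\Phi\Rightarrow\mathrm{comp}(p,p')$;
- $\Phi\Rightarrow\mathrm{inc}(p,p')$, if $b\ne b'$;
- $\Phi\wedge\mathrm{inc}(p_s,p'_s)\Rightarrow\mathrm{inc}(p,p')$, for each $s$.

By induction, $\mathrm{comp}(p,p')$ is derivable exactly when $p$ and $p'$ are reached by annotated trees with compatible underlying trees. Likewise, $\mathrm{inc}(p,p')$ is derivable exactly when these trees can be chosen to disagree at a common unpruned node. It remains to inspect the pairs of final states. There are $O(|A|^2)$ clauses of constant length, and their least model can be computed in linear time (Dowling & Gallier, 1984). □

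### 3.2. Computing with intersections

The next proposition says that $k$ automata of size about $2^m$ can jointly perform about $2^{km}$ steps of a RAM. It is proved in Section A.

**Proposition 2.** *For each $k\ge2$ there are constants $c_0,c_1$ with the following property. Let a program $M$, a bit string $x$, and integers $m\ge2$ and $w\ge km$ be given, with $|x|+km\le2^m/(c_0w)$. One can construct rule bases $B_1,\ldots,B_k$, each with entry states indexed by $\{0,1\}^m$, such that*

$$\bigcap_{\sigma=1}^k L(B_\sigma[y_\sigma])\ne\emptyset\iff M\text{ accepts }(x,y)$$

*for every $y=(y_1,\ldots,y_k)$ on which $M(x,y)$ halts within $2^{km}/(c_0w)$ steps using only numbers below $2^w$. The construction takes at most $2^m(w+|M|)^{c_1}$ steps and uses numbers polynomial in this bound.*

### 3.3. The lower bound

We diagonalize as in the time hierarchy theorem for RAMs (Cook & Reckhow, 1973).

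**Theorem 1.** *For each $k\ge2$ there is a constant $c$ with the following property. Every algorithm that decides whether $k$ deterministic tree automata over $\{z,@\}$ accept a common tree takes at least $n^k/\log^c n$ steps on some instance of size at most $n$, for all sufficiently large $n$.*

**Proof:** Let $F$ be such an algorithm. We define a program $D$ that contains an integer constant $\gamma\ge k$. On input $(x,y)$, it ignores $y$ and parses $x$ as a program $M$ followed by $10\cdots0$. It puts $m=|x|$ and $w=\gamma m$, and applies Proposition 2. It then runs $F$ on $B_1[0^m],\ldots,B_k[0^m]$ in unused registers, and accepts exactly when the intersection is empty.

Take $x=D10\cdots0$ of length $m$, and $y=0^{km}$. For large $m$, the length condition of Proposition 2 holds, and the instance has size $O(2^m m^{c_1})\le4^m$. All numbers handled by $D$ are then at most $2^{\gamma_0m}$, where $\gamma_0$ depends on $F$ and $k$ but not on $\gamma$. Fix $\gamma>\gamma_0$.

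If $D$ halted within $2^{km}/(c_0w)$ steps, Proposition 2 would say that it accepts exactly when the intersection is nonempty. This contradicts its definition, so $D$ takes more steps. It spends only $O(2^m m^{c_1})$ of them outside $F$. Hence $F$ takes $\Omega(2^{km}/m)$ steps.

Given $n$, choose the largest $m$ for which the bound on the instance size is at most $n$. Then $2^m=\Omega(n/\log^{c_1}n)$, and $c=kc_1+2$ suffices. □

The product construction solves the problem in time $O(n^k)$, so the exponent is exact.

**Theorem 2.** *There is a constant $c$ such that every algorithm that tests functionality of deterministic tree automata takes at least $n^2/\log^c n$ steps on some automaton of size at most $n$, for all sufficiently large $n$. The same holds for cut-functionality, and for unambiguity of nondeterministic tree automata.*

**Proof:** Given deterministic automata $A_1,A_2$ over $\{z,@\}$, form their disjoint union, with $A_1$ reading $z_0$ and $A_2$ reading $z_1$. The result is deterministic. It accepts the trees of $L(A_1)$ with no leaf selected, and those of $L(A_2)$ with every leaf selected. It is therefore functional, or equivalently cut-functional, exactly when $L(A_1)\cap L(A_2)=\emptyset$. Without annotations, the union is unambiguous under the same condition. Now apply Theorem 1. □

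## 4. Learning NSTTs by state merging

tRPNI attempts quadratically many merges, and consecutive attempts concern almost the same automaton. One might therefore hope to share most of the work. We show that each attempt can be made to pose a different intersection problem.

**Proposition 3.** *From rule bases $B_1,B_2$ of total size $n$, one can construct a sample $S$ in time $n\log^{O(1)}n$. From any tRPNI output for $S$, one can decide within the same time whether there are entry states $i$ of $B_1$ and $j$ of $B_2$ with*

$$L(B_1[i])\cap L(B_2[j])=\emptyset. \tag{2}$$

The sample first teaches the learner both rule bases. It then presents one *probe* for each entry state $i$. Merging this probe with $j$ starts the joint computation of $B_1[i]$ and $B_2[j]$.

### 4.1. The target automaton

Assume that $B_1$ and $B_2$ have disjoint states, and let $f_1,f_2$ be their final states. *Side 1* consists of the states of $B_1$ and a new state $s_i$ for each of its entry states $i$. *Side 2* consists of the states of $B_2$ and one new state $\lambda$.

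*Names.* Let $h$ be the least positive integer such that $2^{h-2}$ is at least the number of side states plus $10h+2$. The leaf $z$ is a *name*. If $\alpha$ is a name with fewer than $h$ leaves, then $\alpha\cdot z$ and $z\cdot\alpha$ are names.

A name with $r$ leaves has height $r-1$. There are $2^{h-1}=O(n)$ names, and we give them distinct codes $\mathrm{code}(\alpha)\in\{0,1\}^h$. The $2^{h-2}$ names with $h$ leaves are *long*, and the others are *short*. Give each side state $p\ne\lambda$ its own long name $\alpha_p$. For every name $\alpha$, add two states $\langle\alpha,0\rangle$ and $\langle\alpha,1\rangle$, both with name $\alpha$. The state $\lambda$ has no name.

*Tests.* Choose $10h+2$ further long names, called *tests*, indexed as follows:

- neutral tests $(r,b)$;
- tests $(\sigma,r,b,c)$ and $(*,c)$, which have *colour* $c$.

Here $1\le r\le h$, $\sigma\in\{1,2\}$, and $b,c\in\{0,1\}$. Each state $q$ receives a set $E(q)$ of tests.

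- $E(\lambda)=\{(*,0),(*,1)\}$.
- For $p\ne\lambda$ on side $\sigma$, the set $E(p)$ consists of the tests $(\sigma,r,\mathrm{code}(\alpha_p)_r,c)$ for all $r,c$. If $p$ is an entry state of $B_2$, it also includes $E(\lambda)$.
- $E(\langle\alpha,c\rangle)$ consists of the neutral tests $(r,\mathrm{code}(\alpha)_r\oplus c)$ for all $r$, and of all tests of colour $c$. If $\alpha=\alpha_p$, the tests in $E(p)$ are left out.

**Lemma 1.** *The sets $E(q)$ have the following properties.*

1. *For each name, the sets of the states with that name partition the tests.*
2. *States on different sides have disjoint sets.*
3. *If $q\ne q'$ and $E(q)\subseteq E(q')$, then $q=\lambda$ and $q'$ is an entry state of $B_2$.*

**Proof:** The first two properties are immediate. For the third, suppose $E(q)\subseteq E(q')$.

If $q=\langle\alpha,c\rangle$, then $E(q)$ contains neutral tests and a test of colour $c$. Thus $q'=\langle\alpha',c\rangle$, and the neutral tests force $\alpha'=\alpha$.

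If $q$ is a side state, then $E(q)$ contains both colours, so $q'$ is a side state too. For $q\ne\lambda$, the tests determine the side and the name, and so $q'=q$. For $q=\lambda$, the only other side states that have $(*,0)$ are the entry states of $B_2$. □

The deterministic automaton $A$ has final states $\langle z,0\rangle,f_1,f_2$ and the following rules.

| Kind | Rule | Condition |
|---|---|---|
| name | $z_b\to\langle z,b\rangle$ | |
| name | $\langle\alpha',0\rangle\cdot\langle\alpha'',b\rangle\to\langle\alpha'\cdot\alpha'',b\rangle$ | $\alpha'\cdot\alpha''$ is a name |
| name | $\langle\alpha',1\rangle\cdot\langle\alpha'',0\rangle\to p$ | $\alpha'\cdot\alpha''=\alpha_p$ |
| test | $q\cdot\langle e,0\rangle\to\langle z,0\rangle$ | $e\in E(q)$ |
| side | the rules of $B_1$ and $B_2$ | |
| side | $s_i\cdot s_i\to i$ | $i$ is an entry state of $B_1$ |
| probe | $\langle\alpha_{s_i},0\rangle\cdot\langle\alpha_{s_i},0\rangle\to\lambda$ | $i$ is an entry state of $B_1$ |

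For entry states $i$ of $B_1$ and $j$ of $B_2$, let $A_{ij}$ be obtained by redirecting the probe rule for $i$ from $\lambda$ to $j$.

**Lemma 2.** *$A$ is functional. If (2) holds, then $A_{ij}$ is functional.*

**Proof:** In either automaton, let $Q(t)$ be the set of states reached by the annotations of a tree $t$. We prove three statements by induction on $t$.

(a) Each state of $Q(t)$ is reached by exactly one annotation.

(b) Either all states in $Q(t)$ have one common name, or $Q(t)$ consists of side states, at most one from each side.

(c) If $Q(t)$ contains a state $p_1$ of side 1 and a state $p_2$ of $B_2$, then the automaton is $A_{ij}$, and some tree evaluates to $p_1$ in $B_1[i]$ and to $p_2$ in $B_2[j]$.

These hold for $t=z$. Let $t=t'\cdot t''$. The right arguments of name rules have short names, and those of test rules have tests as names. Those of side and probe rules have names of the form $\alpha_p$. By (b) for $t''$, at most one of these three groups of rules can apply at the root.

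*Name rules.* By (b), the states of $Q(t')$ have one name $\alpha'$, and those of $Q(t'')$ have one name $\alpha''$. All resulting states have the name $\alpha'\cdot\alpha''$, and each is the target of one name rule. At most one is a side state.

*Test rules.* The test $e$ is determined by $Q(t'')$. By (b) and Lemma 1, the sets $E(q)$ for $q\in Q(t')$ are pairwise disjoint. Thus at most one rule applies.

*Side and probe rules.* By (b), at most one side rule applies on each side. The probe rule for an entry state $i'$ applies only if all states of $Q(t')$ and $Q(t'')$ have the name $\alpha_{s_{i'}}$. In that case no other rule with a target on side 2 applies. This proves (a) and (b).

For (c), suppose first that $p_2$ comes from a rule of $B_2$. Then (c) applies to both children, and we join the two trees that it provides. Otherwise $p_2=j$ comes from the redirected rule. Then $p_1=i$ comes from $s_i\cdot s_i\to i$, and the tree $z$ is as required. This completes the induction.

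By (a), functionality fails only if some $Q(t)$ contains two final states. By (b), these are $f_1$ and $f_2$. By (c), the automaton is then $A_{ij}$ and (2) fails. □

### 4.2. The sample

Each state $q\ne\lambda$ is reached by exactly one annotated tree using only name rules. We call it the *kernel tree* $\kappa(q)$. Its underlying tree is the name of $q$. We write $\alpha^0=\kappa(\langle\alpha,0\rangle)$ for the name $\alpha$ with no leaf selected.

The *rule trees* are $z_0$, $z_1$, and the trees $\kappa(q_1)\cdot\kappa(q_2)$ for the rules $q_1\cdot q_2\to q$ in which $\lambda$ does not occur. They include all kernel trees.

Fix a test $e\in E(\langle z,0\rangle)$. Let $\theta=z_0\cdot e^0\cdots e^0$, with $2h$ copies of $e^0$, so that $A(\theta)=\langle z,0\rangle$. The *probe* $P_i$ is the tree $\alpha_{s_i}^0\cdot\alpha_{s_i}^0$ with its leftmost leaf replaced by $\theta$. It evaluates to $\lambda$ through the probe rule for $i$. The purpose of $\theta$ is to delay its treatment.

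The *core* consists of the rule trees, the trees $P_i\cdot e^0$ for all $i$ and all $e\in E(\lambda)$, and all subtrees of these trees. We put

$$S=\{u\cdot e^0\mid u\text{ is in the core},\ e\in E(A(u))\}\cup\{\kappa(f_1),\kappa(f_2)\}.$$

Since $h=O(\log n)$, this sample can be written in time $n\log^{O(1)}n$. It is accepted by $A$, so it consists of completely annotated examples for the query of $A$.

The probes are the only members of $\mathrm{sub}(S)$ that evaluate to $\lambda$. Since $E(\lambda)\subseteq E(j)$, the automaton $A_{ij}$ accepts $S$ as well. It evaluates every member of $\mathrm{sub}(S)$ other than $P_i$ as $A$ does.

Every member of $\mathrm{sub}(S)$ that is not a kernel tree properly contains an annotated long name. Rule trees have at most $2h$ leaves and height at most $h$, and probes exceed both bounds. In both orders of Definition 3, therefore,

$$\text{kernel trees precede all other trees, and rule trees precede all probes.} \tag{3}$$

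**Lemma 3.** *If $S/{\approx}$ is functional, $u$ is in the core, and $u\approx\kappa(q)$, then $E(A(u))\subseteq E(q)$.*

**Proof:** Suppose $e\in E(A(u))\setminus E(q)$. Since $u\cdot e^0\in S$, the quotient accepts $\kappa(q)\cdot e^0$. By Lemma 1, $e\in E(q')$ for another state $q'$ with the same name as $q$. The quotient also accepts $\kappa(q')\cdot e^0\in S$. These are two annotations of one tree. □

### 4.3. The run of the learner

**Proof of Proposition 3:** Call a merge $(u,v)$ *proper* if $A(u)=A(v)$. By (1) and Lemma 2, every proper merge is accepted as long as no improper one has been. Until then, the following facts hold while the outer loop treats a tree $u$.

(i) Trees that precede $u$ and have the same value under $A$ are equivalent. In particular, by (3), $v\approx\kappa(A(v))$ for every earlier tree $v$ that is not a probe.

(ii) The tree $u$ is equivalent to a core tree with the same value. Indeed, if $u$ is outside the core, then $u=u'\cdot e^0$, where $u'$ is in the core and is not a probe. By (i), $u$ is equivalent to the rule tree $\kappa(A(u'))\cdot e^0$.

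*Suppose that an improper merge is accepted.* Let $(u,v)$ be the first, with $v$ preceding $u$.

If $v$ is not a probe, then (i), (ii), and Lemma 3 give $E(A(u))\subseteq E(A(v))$. By Lemma 1, $u$ is a probe and $A(v)$ is an entry state of $B_2$.

If $v$ is a probe, then $u$ is not. By (3), the inner loop has already merged $u$ with $\kappa(A(u))$. Lemma 3 gives $E(\lambda)\subseteq E(A(u))$, so $A(u)$ is an entry state of $B_2$.

In both cases, the new congruence satisfies $P_i\approx\kappa(j)$ for some entry states $i,j$, where $P_i$ is $u$ or precedes it. By (3) and (i), every rule tree and both children of $P_i$ are equivalent to the kernel trees of their values. Hence the map $q\mapsto[\kappa(q)]$ sends the name rules, the side rules, and the redirected rule of $A_{ij}$ to rules of the quotient. It sends $f_1$ and $f_2$ to final states.

Assume that some $t$ lies in $L(B_1[i])\cap L(B_2[j])$. Replace every leaf of $t$ by $\kappa(s_i)\cdot\kappa(s_i)$, or alternatively replace every leaf by $\alpha_{s_i}^0\cdot\alpha_{s_i}^0$. The results are two different annotations of one tree, and the quotient accepts both. This contradicts the acceptance of the merge. Thus (2) holds.

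*Conversely, suppose that (2) holds for some $i,j$*, and that no improper merge is ever accepted. Consider the attempt $(P_i,\kappa(j))$. By (3), the earlier attempts that involve $P_i$ paired it with kernel trees. They were improper and were refused.

All accepted pairs are therefore proper and avoid $P_i$, so their two members have equal values under $A_{ij}$. The same is true of $(P_i,\kappa(j))$, and hence of every pair in the generated congruence. By (1) and Lemma 2, this improper merge is accepted, a contradiction.

It follows that (2) holds for some $i,j$ exactly when the output evaluates a probe and a kernel tree to the same state. After sorting its rules, we can check this in time $n\log^{O(1)}n$. □

### 4.4. The running time of tRPNI

**Theorem 3.** *Consider the task of computing a tRPNI output for a sample of size at most $N$.*

1. *It can be solved in time $O(N^4)$.*
2. *There is a constant $c$ such that every algorithm for it takes at least $N^2/\log^cN$ steps in the worst case, for all sufficiently large $N$.*
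3. *If it can be solved in time $O(N^{4-\varepsilon})$ with $0<\varepsilon\le1$, then satisfiability of Boolean circuits with $v$ inputs and description length $g\ge v$ can be decided in time $2^{(1-\varepsilon/4)v}g^{O(1)}$.*

**Proof:** There are $O(N^2)$ attempts. Each needs one congruence closure, which takes time $O(N^2)$ (Nelson & Oppen, 1980), and one test by Proposition 1. This proves the first statement.

For the second, apply Proposition 3 to rule bases with one entry state each. This reduces the intersection problem for two deterministic automata to our task in time $n\log^{O(1)}n$. Theorem 1 gives the bound.

For the third, let $x$ describe the circuit. Let $M(x,y)$ set the first $\lceil v/2\rceil$ inputs according to $y$ and try all values of the others. It rejects if it finds a satisfying assignment, and accepts otherwise. This takes $2^{v/2}g^{O(1)}$ steps.

Put $k=2$, $w=g^2$, and $m=\lceil v/4+c'\log_2g\rceil$. For a sufficiently large constant $c'$ and all large $g$, the conditions of Proposition 2 hold for every $y$. We obtain rule bases of size $2^{v/4}g^{O(1)}$ such that (2) holds for some pair exactly when the circuit is satisfiable. Proposition 3 turns them into a sample of size $2^{v/4}g^{O(1)}$, to which we apply the assumed algorithm. □

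The conclusion of the third statement would refute the Strong Exponential Time Hypothesis (Impagliazzo & Paturi, 2001). It is a stronger conclusion, since it concerns arbitrary circuits. The reduction is deterministic, so a randomized implementation of tRPNI would give a randomized satisfiability algorithm with the same bound.

## 5. Conclusion

We have determined how far two running times of Carme et al. can be improved:

- the exponent of the functionality and cut-functionality tests drops from 3 to 2, and no deterministic algorithm achieves less;
- the exponent of tRPNI, with subtrees ordered by size or height, drops from 5 to 4, and a further drop would give an exponential speedup for circuit satisfiability.

Theorem 3 concerns the automaton that tRPNI returns, however it is computed. It does not exclude faster learners that return other automata, for instance with a different merging order. Our hard targets are also almost as large as their samples. It remains open whether every merging order needs quartic time, and whether the bound survives pruning by `paths_only`.

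## A. Simulating random access machines by tree automata

We prove Proposition 2 through three intermediate formalisms: set systems, array programs, and fetch processes. Put $d=km$. An *index* is a number below $2^d$, written with $d$ bits and cut into $k$ blocks of $m$ bits. We also read $y$ as an index.

### A.1. Set systems

A *block map* is a product $\varphi=\varphi_1\times\cdots\times\varphi_k$ of partial maps on $\{0,1\}^m$, each given by a table. The following are block maps:

- constant maps;
- maps that test some fixed bit positions and overwrite some fixed positions by constants;
- restrictions of a block map by an arbitrary condition on one block.

The successor map is a union of $d$ block maps, which rewrite a suffix $01^r$ into $10^r$.

A *set system* is a list of constraints $X\supseteq\varphi(Y\cap Z)$, where the variables range over sets of indices and $\varphi$ is a block map. We omit $\varphi$ when it is the identity, and may write $Y$ for $Y\cap Y$. There are two distinguished variables, $\mathrm{In}$ and $\mathrm{Out}$. The system *accepts* $y$ if $0\in\mathrm{Out}$ in its least solution with $y\in\mathrm{In}$.

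**Lemma 4.** *From a set system with $g$ constraints, one can construct in time $2^m(g+d)^{O(1)}$ rule bases $B_1,\ldots,B_k$ such that the system accepts $y$ exactly when $\bigcap_\sigma L(B_\sigma[y_\sigma])\ne\emptyset$.*

**Proof:** We first ensure that each ordered pair $(Y,Z)$ is the premise of at most one constraint. Replace the constraints $X_a\supseteq\varphi_a(Y\cap Z)$, for $a=1,\ldots,r$, by

$$V_0\supseteq Y\cap Z,\qquad V_a\supseteq V_{a-1}\cap V_{a-1},\qquad X_a\supseteq\varphi_a(V_{a-1}\cap V_a),$$

with fresh variables $V_0,\ldots,V_r$. This preserves the least solution on the old variables.

The states of $B_\sigma$ are the pairs $(X,v)$ with $v\in\{0,1\}^m$. Its entry states are the $(\mathrm{In},v)$, and its final state is $(\mathrm{Out},0^m)$. Each constraint gives the rules

$$(Y,v)\cdot(Z,v)\to(X,\varphi_\sigma(v))\qquad(v\in\mathrm{dom}\,\varphi_\sigma).$$

They are deterministic because premises are distinct.

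If $i\in X$ in the least solution, induction on its derivation gives a tree that each $B_\sigma[y_\sigma]$ evaluates to $(X,i_\sigma)$.

Conversely, suppose that all $k$ automata evaluate a tree. We claim that their states are $(X,i_1),\ldots,(X,i_k)$ for a single variable $X$ and some $i\in X$. This holds for the leaf. At an inner node, induction gives $i\in Y$ and $i'\in Z$ for the two children. The rules force $i=i'$, and all come from the unique constraint with premise $(Y,Z)$. The claim follows, and with it the lemma. □

### A.2. Array programs

An *array* $X$ has a cell for each index, which may hold a bit string of a fixed width. An *assignment* consists of arrays $X,Y,Z$, a block map $\varphi$, and a Boolean circuit $C$ with binary gates. From facts $Y[i]=v$ and $Z[i]=v'$ with $i\in\mathrm{dom}\,\varphi$, it derives

$$X[\varphi(i)]=C(i,v,v'),$$

provided that an additional *enabling* output of $C$ is 1.

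An *array program* is a list of assignments, with three distinguished arrays $U,J,O$ of width one. On input $y$, its initial facts are $J[y]=0$ and $U[i]=0$ for all $i$. It *accepts* $y$ if it derives a value for $O[0]$. It is *single-valued at $y$* if it derives at most one value for each cell. Its size counts its assignments and circuits, but not the tables of its block maps.

**Lemma 5.** *An array program of size $g$ can be translated in time $2^m(g+d)^{O(1)}$ into a set system with $(g+d)^{O(1)}$ constraints. The two agree on every $y$ at which the program is single-valued.*

**Proof:** For each array $X$, introduce $X^{\mathrm{def}}$ for the set of its defined cells, and $X^{r,b}$ for the set of cells whose $r$-th bit is $b$. The initial facts for $J$ are copied from $\mathrm{In}$. Those for $U$ are obtained by mapping $\mathrm{In}$ to 0 and closing under the maps that set one bit. Add $\mathrm{Out}\supseteq O^{\mathrm{def}}$.

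For each assignment, introduce a variable $D\supseteq Y^{\mathrm{def}}\cap Z^{\mathrm{def}}$, and two variables $\omega^0,\omega^1$ for every wire $\omega$ of its circuit.

- If $\omega$ reads bit $r$ of $v$, add $\omega^b\supseteq D\cap Y^{r,b}$. Treat $v'$ in the same way.
- If $\omega$ reads bit $r$ of the index, add $\omega^b\supseteq\psi(D)$, where $\psi$ is the identity restricted to indices with that bit equal to $b$.
- For a gate $\omega=f(\omega_1,\omega_2)$, add $\omega^{f(b_1,b_2)}\supseteq\omega_1^{b_1}\cap\omega_2^{b_2}$.
- For the enabling wire $\eta$ and the output wires $o_r$, add $X^{\mathrm{def}}\supseteq\varphi(\eta^1)$ and $X^{r,b}\supseteq\varphi(\eta^1\cap o_r^b)$.

If the program is single-valued, the intended sets form a solution. Here $\omega^b$ is the set of indices at which both arguments are defined and $\omega$ has value $b$. Conversely, induction on derivations shows that each derived fact $X[i]=v$ puts $i$ into $X^{\mathrm{def}}$ and into all $X^{r,v_r}$ in every solution. The least solution thus records exactly the derived facts. □

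### A.3. Memory that is read only once

Put $H=2^{d-1}$. A *fetch process* consists of circuits $\Gamma_0,\Gamma$ and a bit string $\xi$ of length $2^m$. On input $y$, it produces records

$$R_0=\Gamma_0(y),\qquad R_{\tau+1}=\Gamma\bigl(R_\tau,\ R_{a_\tau\bmod H},\ \xi_{\tau\bmod2^m}\bigr)\quad(\tau<H-1).$$

The *address* $a_\tau<2H$ is written in the first $d$ bits of $R_\tau$. The process is *admissible at $y$* if $a_\tau\bmod H\le\tau$ for all $\tau<H$ and the addresses are pairwise distinct. It *accepts* if the last bit of $R_{H-1}$ is 1.

**Lemma 6.** *For a suitable $c_0$, and for $M,x,m,w$ as in Proposition 2, one can construct in time $2^m(w+|M|)^{O(1)}$ a fetch process with circuits of size $(w+|M|)^{O(1)}$. At every $y$ for which $M$ obeys the bounds of that proposition, the process is admissible, and it accepts exactly when $M$ does.*

**Proof:** A record holds its address, the clock $\tau$, a *node field*, a program counter, and $O(w)$ scratch words of $w+1$ bits. To fetch the node field of $R_{\tau'}$, where $\tau'\le\tau$, the process sets $a_\tau=H+\tau'$. In all other steps it sets $a_\tau=\tau$. It is admissible provided that no node field is fetched twice.

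We store the registers of $M$ in a binary trie of depth $w$. Each trie node occupies the node field of some record, and a pointer to it is the time of that record. A leaf holds the content of a register. An inner node holds two pointers, where a nil pointer stands for registers that are all zero. The root pointer, initially nil, is kept in a scratch word.

To read or write a register, the process follows its path from the root. It fetches each existing node on the path once and copies it to the scratch words. It then emits new versions of all $w+1$ nodes of the path, one per step, from the leaf upwards. Each new inner node points to the node just emitted and retains its old pointer away from the path. Finally the root pointer is updated.

Every fetched node has now left the trie, and it never returns. Hence no node is fetched twice.

We pad each access to a fixed number $O(w)$ of steps. An instruction needs a bounded number of accesses and one operation on $w$-bit numbers. A step only selects scratch words, updates counters, and possibly performs that operation. It is computed by a circuit $\Gamma$ that can be built in time polynomial in $w+|M|$.

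The process begins by loading $(x,y)$ into the registers, using $O(|x|+km)$ accesses on a fixed schedule. The value $y$ is carried along from $R_0$. The length of $x$ is built into $\Gamma$, and each bit of $x$ is placed in $\xi$ at the time when it is needed. For large enough $c_0$, loading takes at most $2^m\le H/2$ steps, and simulating $M$ takes fewer than $H/2$ steps. Afterwards the process idles, with the verdict in its last bit. □

### A.4. Routing the fetches

It remains to carry each request to its address and back. A route may depend only on the requests made so far, since later ones depend on its answer.

**Lemma 7.** *A fetch process with circuits of total size $g$ can be translated in time $2^m(g+d)^{O(1)}$ into an array program of size $(g+d)^{O(1)}$. At every $y$ at which the process is admissible, the program is single-valued, and it accepts exactly when the process does.*

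**Proof:** Fix such a $y$. An *$\ell$-segment* is an interval of $2^\ell$ indices that starts at a multiple of $2^\ell$. For $0\le\ell\le d$ and $\tau<H$, put

$$p_\ell(\tau)=2^\ell\lfloor a_\tau/2^\ell\rfloor+\#\{\tau'<\tau\mid a_{\tau'}\text{ lies in the }\ell\text{-segment of }a_\tau\}.$$

Since addresses are distinct, $p_\ell(\tau)$ lies in the $\ell$-segment of $a_\tau$. The requests to a segment fill it from the left in order of time. In particular, $p_\ell$ is injective, $p_d(\tau)=\tau$, and $p_0(\tau)=a_\tau$.

*Computing positions.* Number bits from the least significant one, starting at 0. For $\ell<d$, let $b_\ell(\tau)$ be bit $\ell$ of $a_\tau$. Let $\nu_\ell(\tau)$ count the earlier requests to the same $(\ell+1)$-segment whose address has bit $\ell$ equal to 1. The offset of $p_\ell(\tau)$ in its $\ell$-segment is

$$\begin{cases}\nu_\ell(\tau)&\text{if }b_\ell(\tau)=1,\\ (p_{\ell+1}(\tau)\bmod2^{\ell+1})-\nu_\ell(\tau)&\text{if }b_\ell(\tau)=0.\end{cases} \tag{4}$$

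*Moving between positions.* For $0\le j\le\ell+1$, let $\mu_{\ell,j}(\tau)$ have the lowest $j$ bits of $p_\ell(\tau)$ and the other bits of $p_{\ell+1}(\tau)$. Then $\mu_{\ell,0}=p_{\ell+1}$ and $\mu_{\ell,\ell+1}=p_\ell$. We claim that

$$\tau<\tau'\text{ and }b_\ell(\tau)=b_\ell(\tau')\quad\text{imply}\quad\mu_{\ell,j}(\tau)\ne\mu_{\ell,j}(\tau'). \tag{5}$$

Suppose that the two values are equal. The two addresses then lie in one $(\ell+1)$-segment, and hence in one $\ell$-segment. Counting the requests between them gives

$$0<p_\ell(\tau')-p_\ell(\tau)\le p_{\ell+1}(\tau')-p_{\ell+1}(\tau)<2^j.$$

The last inequality holds because the two values of $p_{\ell+1}$ agree outside their lowest $j$ bits. But the two values of $p_\ell$ agree modulo $2^j$, a contradiction.

*Intended facts.* Define the outgoing packet $\pi_\ell(\tau)=(a_\tau,p_d(\tau),\ldots,p_\ell(\tau))$ and the returning packet $\rho(\tau)=(\pi_0(\tau),R_{a_\tau\bmod H})$. Besides the initial facts, we intend to derive the following for all $\tau<H$, where $b=b_\ell(\tau)$:

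$$\begin{aligned}
R[\tau]&=R_\tau,& W[\tau]=W[H+\tau]&=R_\tau,\\
F_\ell[p_\ell(\tau)]&=\pi_\ell(\tau),& F_{\ell,j,b}[\mu_{\ell,j}(\tau)]&=\pi_\ell(\tau),\\
G_\ell[p_\ell(\tau)]&=\rho(\tau),& G_{\ell,j,b}[\mu_{\ell,j}(\tau)]&=\rho(\tau).
\end{aligned}$$

We also use counters. We intend $K_\ell[i]=0$ at the first cell of each $(\ell+1)$-segment, and

$$K_\ell[p_{\ell+1}(\tau)+1]=\nu_\ell(\tau)+b_\ell(\tau)$$

unless $p_{\ell+1}(\tau)$ is the last cell of its $(\ell+1)$-segment. Thus $K_\ell[p_{\ell+1}(\tau)]=\nu_\ell(\tau)$. Finally, we intend $O[0]=0$ if the process accepts. By (5) and the injectivity of the $p_\ell$, no cell has two intended values.

*Assignments.* The program performs the following operations.

1. From $J[i]$, write $\Gamma_0(i)$ to $R[0]$.
2. Copy $R[i]$ to $W[i]$ and $W[H+i]$. Write its address, paired with $i$, to $F_d[i]$.
3. From $U[i]$, write 0 to $K_\ell[i]$ if $i$ starts an $(\ell+1)$-segment.
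4. From $F_{\ell+1}[i]$ and $K_\ell[i]$, extend the packet by $p_\ell$ using (4). Write it to $F_{\ell,0,b}[i]$, where $b$ is bit $\ell$ of its address. Unless $i$ ends an $(\ell+1)$-segment, also write $K_\ell[i]+b$ to $K_\ell[i+1]$.
5. For $j\le\ell$, copy $F_{\ell,j,b}[i]$ to $F_{\ell,j+1,b}[i']$, where $i'$ is $i$ with bit $j$ taken from the packet's $p_\ell$. Copy $F_{\ell,\ell+1,b}[i]$ to $F_\ell[i]$.
6. Write the pair of $F_0[i]$ and $W[i]$ to $G_0[i]$.
7. Copy $G_\ell[i]$ to $G_{\ell,\ell+1,b}[i]$, where $b$ is bit $\ell$ of its address. For $j\le\ell$, copy $G_{\ell,j+1,b}[i]$ to $G_{\ell,j,b}[i']$, where $i'$ is $i$ with bit $j$ taken from the packet's $p_{\ell+1}$. Copy $G_{\ell,0,b}[i]$ to $G_{\ell+1}[i]$.
8. For $i<H-1$, apply $\Gamma$ to $R[i]$, the record in $G_d[i]$, and $\xi_{i\bmod2^m}$. Write the result to $R[i+1]$. If $R[H-1]$ ends in 1, write 0 to $O[0]$.

These operations amount to $d^{O(1)}$ assignments with circuits of polynomial size. A choice that depends on a packet becomes two assignments with complementary enabling outputs. A successor becomes $d$ assignments. The bit of $\xi$ is supplied by two assignments whose block maps have complementary restrictions on the lowest block. The program does not depend on $y$.

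*Correctness.* Each operation takes intended facts to intended facts. Hence only intended facts are derived, and the program is single-valued.

We show by induction on $\tau$ that all of them are derived. Operation 1 gives $R[0]$. Suppose that $R[0],\ldots,R[\tau]$ and the facts of all earlier requests have been derived. Operation 2 starts the packet for $\tau$. At each level, the counter that it needs comes from operation 3 or from the preceding request to the same segment. Operations 4 and 5 therefore bring the packet to $F_0[a_\tau]$.

The cell $W[a_\tau]$ is defined because $a_\tau\bmod H\le\tau$. Operations 6 and 7 bring the answer to $G_d[\tau]$. Operation 8 then gives $R[\tau+1]$ if $\tau<H-1$. At $\tau=H-1$, it defines $O[0]$ exactly when the process accepts. □

**Proof of Proposition 2:** Apply Lemmas 6, 7, 5, and 4 in this order. Since $d\le w$, the circuits, assignments, and constraints have total size $(w+|M|)^{O(1)}$, apart from the tables of the block maps, which have $2^m$ entries each. The whole construction takes time $2^m(w+|M|)^{O(1)}$. It handles only bits, table entries, and indices of the objects that it builds, so its numbers are polynomial in this bound. □
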